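# A short proof of the convergence of soft-max boosting

Claude

*Autonomous unpublished manuscript*

**Abstract** Soft-max boosting minimizes the expected cost of a stochastic decision rule by a restricted functional gradient descent. Geist's convergence theorem assumes costs in $[0,1]$, a unit learning rate, and weak hypotheses that achieve an edge $\gamma>0$ on the training set. It states that the gradient of the empirical risk tends to zero, and that its smallest norm over $T$ iterations is at most $\gamma^{-1}\sqrt{2/T}$. We prove this theorem, with the same constant, from a two-line lower bound on soft-max probabilities given by the inequality of arithmetic and geometric means. The proof needs no second derivative, no Lipschitz bound on the gradient and no prior computation of the gradient. For $\pm1$-valued weak learners and $K$ labels, the same argument allows any constant learning rate in $(0,K)$, and gives the bound $2/(\gamma\sqrt{KT})$ for the learning rate $K/2$.

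## 1 Introduction

The cost of a deterministic classifier is a discontinuous function of its scores. If the label is instead drawn from a soft-max distribution, the expected cost becomes differentiable, although not convex, and it can be decreased by boosting, seen as a functional gradient descent [8, 2]. This is the sm-boost algorithm of Geist [1]. Its main guarantee [1, Th. 1] is that the functional gradient vanishes at an explicit rate, provided that the costs are bounded and each weak hypothesis has an edge.

The original proof has four stages. It computes the gradient, bounds the Hessian to show that the gradient is Lipschitz, invokes the descent lemma for such functions [10], and sums the resulting decreases. We keep the last stage and replace the first three by one observation. The expected reward (one minus the risk) is a nonnegative combination of probabilities, so it is enough to bound each updated probability from below. The inequality of arithmetic and geometric means (AM–GM) does this directly.

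Sec. 2 recalls the risk and discusses earlier work, and Sec. 3 recalls the algorithm. Sec. 4 contains the whole proof, which relies on none of the cited results.

## 2 Problem statement

### 2.1 Considered risk

Let $(x_i,y_i)_{1\le i\le N}$ be examples in $\mathcal X\times\mathcal Y$, where $\mathcal Y$ has $K\ge2$ elements. Predicting $y$ on the $i$-th example costs $c_i(y)=c(x_i,y_i,y)\in[0,1]$. A score function $\psi:\mathcal X\times\mathcal Y\to\mathbb R$ defines a decision rule and an empirical risk:

$$
g_\psi(y|x)=\frac{e^{\psi(x,y)}}{\sum_{z\in\mathcal Y}e^{\psi(x,z)}},
\qquad
R_N(\psi)=\frac1N\sum_{i=1}^N\sum_{y\in\mathcal Y}c_i(y)\,g_\psi(y|x_i)\in[0,1].
$$

### 2.2 Motivation

Such risks are usually analyzed through their curvature. Let $f$ be the soft-max map on $\mathbb R^K$, and let $F(u)=\sum_k a_kf_k(u)$ with $a\in[0,1]^K$. The proof of [1, Lemma 1] treats the Hessian of $F$ as diagonal, which omits the entries $-f_jf_k(a_j+a_k-2F)$ for $j\ne k$. That lemma is nevertheless true. The shortest repair we know differentiates $F$ twice along a direction $v$ and bounds the resulting moment $\mathbb E[(a-\mathbb Ea)(v-\mathbb Ev)^2]$ by $\|v\|^2$ in absolute value. Taylor's formula then gives the descent inequality. The proof below avoids these differentiations and never considers the scores lying between two iterates.

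Related analyses exist for policy optimization. Mei et al. [9, Lemma 2] obtain the smoothness constant $5/2$ for $F$, which is too large to ensure descent with a unit learning rate. London et al. [7] derive a boosting algorithm from Hessian bounds for the soft-max and its logarithm. Liu et al. [6] avoid smoothness by using the explicit form of the exact policy gradient update, whereas a weak learner only provides a direction correlated with the gradient.

The closest idea to ours is the bound $q\ge p\,(1+\ln(q/p))$ on an updated probability $q$ in terms of the current one $p$. Le Roux [5, Lemma 1] applies it to the expected classification error (see also [11] for soft-max policies). Combined with Hoeffding's lemma [3], it implies Lemma 1 below, even with $r^2/2$ in place of $r^2$. So we do not claim that inequality as new. However, this route moves the second-derivative computation into the usual proof of Hoeffding's lemma.

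Our point is that the theorem can afford this factor of two, and that AM–GM is then sufficient. Our use of AM–GM is borrowed from a classical proof of the Kantorovich inequality [4], and pairing $e^v$ with $e^{-v}$ is the familiar symmetrization device. The final summation is standard [10] and is the one used in [1].

## 3 The boosting approach

### 3.1 Relevant Hilbert space

We identify score functions that agree on the training inputs, and set

$$
\langle\psi,\phi\rangle_N=\frac1N\sum_{i=1}^N\sum_{y\in\mathcal Y}\psi(x_i,y)\phi(x_i,y),
\qquad \|\psi\|_N^2=\langle\psi,\psi\rangle_N .
$$

This defines a finite-dimensional Euclidean space (the inputs need not be distinct). The risk is differentiable on it, being built from exponentials by sums and quotients. We write $\nabla R_N$ for its gradient.

### 3.2 Restricted gradient descent

Let $\mathcal H$ be a set of score functions of nonzero norm. In [1] they are binary classifiers, with values in $\{-1,+1\}$, but we allow real values. Given $\psi_0$ and a learning rate $\alpha$, iteration $t\ge1$ projects the gradient onto $\mathcal H$ and updates the scores:

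$$
h_t\in\operatorname*{argmax}_{h\in\mathcal H}\frac{\langle\nabla R_N(\psi_{t-1}),h\rangle_N}{\|h\|_N},
\tag{1}
$$

$$
\psi_t=\psi_{t-1}-\alpha\,\frac{\langle\nabla R_N(\psi_{t-1}),h_t\rangle_N}{\|h_t\|_N^2}\,h_t .
\tag{2}
$$

This is the iteration analyzed in the proof of [1, Th. 1]. The implementation in [1, Alg. 2] approximates Eq. (1) by sampling. We return to this at the end of Sec. 4.

## 4 Analysis

We use two scalar inequalities: $e^s\ge1+s$, and $\cosh s\le e^{s^2/2}$. The second follows by comparing power series, since $(2k)!\ge2^kk!$.

**Lemma 1** *Fix score functions $\psi,\phi$ and an input $x$. Write $\mathbb E$ for the expectation under $g_\psi(\cdot|x)$, and suppose that $v=\phi(x,\cdot)$ takes its values in an interval of length $2r$. Then, for every label $y$,*

$$
g_{\psi+\phi}(y|x)\ \ge\ g_\psi(y|x)\,\bigl(1+v(y)-\mathbb E[v]-r^2\bigr).
$$

*Proof* Adding a constant to $v$ changes neither side, so we may assume that $|v|\le r$. By AM–GM,

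$$
\mathbb E[e^{v}]\;\mathbb E[e^{-v}]\ \le\ \bigl(\mathbb E[\cosh v]\bigr)^2\ \le\ e^{r^2}.
$$

Therefore,

$$
\frac{g_{\psi+\phi}(y|x)}{g_\psi(y|x)}
=\frac{e^{v(y)}}{\mathbb E[e^{v}]}
\ \ge\ \mathbb E\bigl[e^{v(y)-v-r^2}\bigr]
\ \ge\ 1+v(y)-\mathbb E[v]-r^2 . \qquad\square
$$

The weak learning assumption is that of Grubb and Bagnell [2], as used in [1].

**Definition 1** The set $\mathcal H$ has edge $\gamma\in(0,1]$ if, for every $\psi$, some $h\in\mathcal H$ satisfies $\langle\nabla R_N(\psi),h\rangle_N\ge\gamma\|\nabla R_N(\psi)\|_N\|h\|_N$.

Under this assumption, the maximizer in Eq. (1) satisfies

$$
\langle\nabla R_N(\psi_{t-1}),h_t\rangle_N\ \ge\ \gamma\,\|\nabla R_N(\psi_{t-1})\|_N\,\|h_t\|_N .
\tag{3}
$$

Nothing else about the choice of $h_t$ will be used.

**Theorem 1** (Geist [1]) *Suppose that the costs lie in $[0,1]$ and that $\mathcal H$ has edge $\gamma>0$. Let $(\psi_t)_{t\ge0}$ be given by Eqs. (1) and (2) with $\alpha=1$, from any $\psi_0$. Then*

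$$
\sum_{t\ge0}\|\nabla R_N(\psi_t)\|_N^2\le\frac2{\gamma^2}.
$$

*In particular, $\|\nabla R_N(\psi_t)\|_N\to0$ and, for every $T\ge1$,*

$$
\min_{1\le t\le T}\|\nabla R_N(\psi_t)\|_N\le\frac1\gamma\sqrt{\frac2T}.
$$

*The same bound holds for the minimum over $0\le t<T$.*

*Proof* Fix $\psi$ and $\phi$. Let $\mathbb E_i$ be the expectation under $g_\psi(\cdot|x_i)$, let $\phi_i=\phi(x_i,\cdot)$, and let $r_i=\frac12(\max\phi_i-\min\phi_i)$. Multiply the inequality of Lemma 1 at $x_i$ by $1-c_i(y)\ge0$, sum over $y$ and average over $i$:

$$
1-R_N(\psi+\phi)\ \ge\ \frac1N\sum_{i=1}^N\mathbb E_i\bigl[(1-c_i)(1+\phi_i-\mathbb E_i[\phi_i]-r_i^2)\bigr].
$$

Define the linear form $L(\phi)=\frac1N\sum_i\mathbb E_i[(c_i-1)(\phi_i-\mathbb E_i[\phi_i])]$. Since $1-c_i\le1$, we get

$$
R_N(\psi+\phi)-R_N(\psi)-L(\phi)\ \le\ \frac1N\sum_{i=1}^Nr_i^2\ \le\ \frac12\|\phi\|_N^2 .
\tag{4}
$$

The last step is $\frac14(a-b)^2\le\frac12(a^2+b^2)$, applied to the largest and smallest entries of $\phi_i$. The two ends of Eq. (4) are differentiable in $\phi$ and equal at $\phi=0$. Their difference thus has an extremum there, and its differential vanishes. Hence $L(\phi)=\langle\nabla R_N(\psi),\phi\rangle_N$.

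Now take $\psi=\psi_{t-1}$ and $\phi=\psi_t-\psi_{t-1}$. Eq. (2) gives $L(\phi)=-\|\phi\|_N^2$, and Eq. (3) gives $\|\phi\|_N\ge\gamma\|\nabla R_N(\psi_{t-1})\|_N$. By Eq. (4),

$$
R_N(\psi_{t-1})-R_N(\psi_t)\ \ge\ \frac12\|\phi\|_N^2\ \ge\ \frac{\gamma^2}2\|\nabla R_N(\psi_{t-1})\|_N^2 .
\tag{5}
$$

As $R_N\in[0,1]$, the left-hand sides sum to at most $1$, which bounds the series. Its terms therefore tend to zero, and the smallest of any $T$ of them is at most $2/(\gamma^2T)$. $\square$

For binary classifiers, keeping only the first inequality of Eq. (4) gives a better result.

**Corollary 1** *Keep the assumptions of Th. 1, but let the functions of $\mathcal H$ take values in $\{-1,+1\}$ and let $\alpha$ be any constant in $(0,K)$. Then*

$$
\sum_{t\ge0}\|\nabla R_N(\psi_t)\|_N^2\le\frac{K}{\gamma^2\alpha(K-\alpha)} .
$$

*For $\alpha=K/2$, this gives $\min_{1\le t\le T}\|\nabla R_N(\psi_t)\|_N\le 2/(\gamma\sqrt{KT})$.*

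*Proof* Here $\|h_t\|_N^2=K$. With $s=\langle\nabla R_N(\psi_{t-1}),h_t\rangle_N/K$, the step is $\phi=-\alpha s h_t$, so $L(\phi)=-\alpha Ks^2$ and $r_i^2\le\alpha^2s^2$. By Eqs. (4) and (3),

$$
R_N(\psi_{t-1})-R_N(\psi_t)\ \ge\ \alpha(K-\alpha)s^2\ \ge\ \frac{\alpha(K-\alpha)\gamma^2}{K}\|\nabla R_N(\psi_{t-1})\|_N^2 .
$$

It remains to sum over $t$. $\square$

We finally discuss sampling. In [1, Alg. 2], $h_t$ maximizes the average of $(c_i(z)-\mathbb E_i[c_i])\,h(x_i,z)$ over $M$ independent pairs $(i,z)$, with $i$ uniform and $z\sim g_{\psi_{t-1}}(\cdot|x_i)$. The first inequality of Eq. (5) holds however $h_t$ is chosen. So, for $\alpha=1$, every run satisfies

$$
\sum_{t\ge1}\gamma_t^2\,\|\nabla R_N(\psi_{t-1})\|_N^2\le2,
$$

where $\gamma_t$ is the cosine between $h_t$ and the gradient (taken to be $1$ if the gradient is zero). The conclusions of Th. 1 thus hold on every run that satisfies Eq. (3).

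The proof in [1] also uses Eq. (3), and for the sampled algorithm an edge of $\mathcal H$ alone is not enough. Take $N=1$, $K=2$, $c_1=(0,1)$ and $\psi_0=0$, and let $\mathcal H$ consist of the four sign vectors. When the label probabilities are $(p_1,p_2)$, the gradient is $p_1p_2(-1,1)$, so $\mathcal H$ has edge $1$. If the $M$ sampled labels coincide, a constant classifier solves the sampled problem, and its step is zero. With ties broken this way, $\psi_1=\dots=\psi_T=0$ has positive probability. The gradient norm then stays at $1/\sqrt8$, which exceeds $\sqrt{2/T}$ for $T>16$.

## 5 Conclusion

For costs in $[0,1]$ and weak hypotheses that achieve an edge, the convergence theorem of sm-boost follows from a lower bound on each updated probability and a telescoping sum. The Lipschitz continuity of the gradient is neither used nor proved. The error term depends only on the range of the score update, which is why binary weak learners admit a learning rate proportional to the number of labels. Like the original theorem, these results concern stationarity. They do not address the quality of the limiting decision rule or its generalization error.
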